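# The Optimal Regret of Locally Private Distributed Online Learning When Losses Are Convex in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang showed that networked learners can follow the minimizer of their running empirical risk while each keeps one finite local differential-privacy budget $\epsilon$ for all time. For smooth losses that are convex in expectation, they bound the expected instantaneous regret by $\mathcal O(t^{-\beta})$ with $\beta<1/6$. We determine how far this can be improved under their assumptions. In every dimension $n\ge2$, and on every connected network of at least two learners, the optimal rate is

$$\epsilon^{-2/n}\,t^{-1/2-1/n}$$

up to logarithmic factors. The best exponent valid in all dimensions is therefore exactly $1/2$. A trusted curator attains $t^{-2/3}$, up to logarithms, in every dimension, so local privacy causes a curse of dimensionality. The lower bound covers all interactive algorithms and applies even to parameters that a learner never transmits. Its proof makes the sampling noise of an i.i.d. stream pose a sequence of set-intersection problems, all of which must be paid for from the same budget.

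## I. Introduction

In distributed online learning, several learners receive separate data streams and try to keep a model that fits all the data seen so far. Their messages can reveal those data, and the leakage accumulates as long as learning continues. Local differential privacy (LDP) asks each learner to limit this leakage without trusting anyone else.

Chen and Wang [1] gave an algorithm whose cumulative LDP budget stays finite over an infinite horizon. They measure accuracy by the instantaneous regret, which is the excess empirical risk of a learner's current parameter. Their Theorem 2 states the rate $\mathcal O(t^{-(1-v)/2})$, where the stepsize exponent $v$ exceeds $2/3$. Their model requires each sample loss to be smooth, but requires only its expectation to be convex. We find the optimal rate in exactly this model.

### A. Related Literature

Later work gives LDP algorithms for directed graphs [2] and quantized messages [3], with accuracy measured against the population optimum. Optimal one-shot population risk without a trusted server is studied in [4]. Population guarantees control instantaneous regret only down to the sampling error $t^{-1/2}$. On the other hand, a curator making a single release has excess empirical risk of order $1/(\epsilon t)$ in fixed dimension [5]. These benchmarks leave open the whole range of exponents from $1/2$ to $1$.

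With a curator, Kasiviswanathan, Nissim and Jin [6] introduced private incremental empirical risk minimization and analyzed periodic recomputation. Jain et al. [7] proved polynomial lower bounds for continual release by arranging later records to query earlier ones. Their streams are adversarial, whereas ours must be i.i.d.

Without a curator, McGregor et al. [8] connected privacy to information complexity. The work closest to ours in technique is that of Haghifam et al. [9]. They encode a communication problem in a few records to prove lower bounds for one-shot two-party testing. Lower bounds for one-shot selection among many users appear in [10], [11]. We use the encoding principle of [8], [9] and adapt the disjointness argument of Bar-Yossef et al. [12]. The new step is a geometric construction with convex expected losses, in which a random walk does the job of the adversary in [7].

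Our algorithm uses tree counters [13], [14], the low sensitivity of gradient differences (as in [15]), and the center-of-gravity method [16], [17]. Its candidate set is modeled on Dudley's approximation of convex bodies by projecting a net [18].

### B. Contributions

Write $\rho_t=\epsilon^{-2/n}t^{-1/2-1/n}$.

- We give an algorithm that is $\epsilon$-LDP over the infinite horizon and has expected instantaneous regret $\mathcal O(\rho_t\ln^9t)$ (Theorems 1 and 4).
- We prove that regret $\Omega(\rho_T)$, averaged over $T<t\le2T$, is unavoidable once two learners are private (Theorem 2). We know of no earlier result that determines the optimal exponent in this model.
- We show that the exponent cannot be improved even if the constant may depend on the data distributions (Theorem 3).
- We deduce a polynomial separation between local and centralized privacy for every $n\ge7$ (Theorem 5).

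Sec. II states the model and Sec. III the algorithm. Sec. IV gives the matching regret bounds, and Sec. V extends the lower bound to a fixed instance. Sec. VI proves privacy and compares the two trust models. Sec. VII concludes. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[m]=\{1,\dots,m\}$, and $a_+=\max\{a,0\}$. For a differentiable $\varphi$, let
$$\mathcal B_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$
TV denotes total variation distance. Relative entropy KL and mutual information $I$ are in nats. $\mathrm{Lap}(b)$ is the Laplace law of scale $b$. Implied constants may depend on $n$, $m$ and the quantities $\Theta,D,\kappa,L,C$ below, but never on time or on $\epsilon$.

## II. Problem Statement

### A. Distributed online learning

There are $m\ge2$ learners on a connected undirected graph. At each time $s=1,2,\dots$, Learner $i$ receives a sample $\xi_s^i\sim\mathcal P_i$. All samples are independent. Define $f_i(\theta)=\mathbb E[l(\theta,\xi^i_1)]$ and
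$$F=\frac1m\sum_{i=1}^mf_i,\qquad F_t(\theta)=\frac1{mt}\sum_{i=1}^m\sum_{s=1}^tl(\theta,\xi_s^i).$$
Learner $i$ holds a parameter $\theta_t^i\in\Theta$, whose instantaneous regret is
$$R_t^i=F_t(\theta_t^i)-\min_{\theta\in\Theta}F_t(\theta).$$

The following collects Assumptions 1 (with $\mu=0$), 3 and 5 of [1].

**Assumption 1.**

1. $\Theta\subset\mathbb R^n$ is convex and compact, with nonempty interior.
2. Each $f_i$ is convex, and $\|\nabla f_i\|\le D$.
3. The sample gradient $\nabla l(\cdot,\xi)$ is $L$-Lipschitz and unbiased, with variance at most $\kappa^2$.
4. $\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|\le C$ for all $\theta,\xi,\xi'$.

Throughout, $n\ge2$ and $D,L,\kappa,C>0$. We identify a sample with its loss function $l_s^i=l(\cdot,\xi_s^i)$. An *instance* is a tuple $(\mathcal P_1,\dots,\mathcal P_m)$ satisfying Assumption 1.

**Remark 1.** Assumption 1 implies $\|\nabla l\|\le C+D$. Conversely, losses with convex expectations and uniformly bounded, uniformly Lipschitz gradients satisfy it after multiplication by a constant. We may therefore rescale freely.

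For upper bounds we take $\operatorname{diam}\Theta\le1$, $\|\nabla l\|\le1$ and $L=1$. We also fix $o\in\Theta$ and subtract constants so that $l(o)=0$, which gives $|l|\le1$. For lower bounds we assume that $\Theta$ contains the unit ball.

### B. Local differential privacy

In each time step the learners exchange finitely many messages of arbitrary length. A message may depend on the sender's data so far, the messages it has received, and its private coins. Private coins are independent across learners. Public coins count as part of the transcript.

**Definition 1.** Learner $i$ is *$\epsilon$-LDP* if, whatever the other learners do, replacing one of its samples changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. This must hold for every horizon.

This is the event-level notion of [1], with incoming messages allowed to be adaptive. As in [1], only the messages must be private, and $\theta_t^i$ may depend freely on everything Learner $i$ knows. We assume $0<\epsilon\le1$.

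## III. A Rate-Optimal Locally Private Algorithm

### A. Algorithm design

Epoch $p\ge1$ starts at time $T=2^p$ and supplies the parameters for $2T<t\le4T$. It first builds a list of candidates and then tracks their empirical risks. Epochs overlap and run separately.

An epoch is run only if $2\epsilon\sqrt T\ge1$ and $T\ge T_0$, where $T_0$ is a sufficiently large constant. At times served by no epoch, the parameter is $o$. Let $K$ be the largest integer with $2^{Kn}\le2\epsilon\sqrt T$, and set
$$\delta=2^{-K},\qquad h=\frac{\ln^9T}{\sqrt T},\qquad J=\lceil3n\ln T\rceil. \tag{1}$$
Let $\mathcal Z$ be a $\delta$-net, of size $\mathcal O(\delta^{-n})$, of the set of points within distance $1$ of $\Theta$.

*The tree.* Level $0$ consists of $o$. For $1\le k\le K$, level $k$ is a $2^{-k}$-net of $\Theta$ with $n_k=\mathcal O(2^{kn})$ points. Level $K+1$ will consist of $n_{K+1}=J|\mathcal Z|$ candidates, counted with multiplicity. Put $n_0=1$.

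The parent $x$ of a node $y$ at level $k\ge1$ is a nearest node at level $k-1$. Thus $\|y-x\|\le r$ for $r=2^{1-k}$. Define
$$\psi_y(l)=\left(\frac{\mathcal B_l(y,x)}{r^2},\ \frac{\nabla l(y)-\nabla l(x)}r\right),\qquad\psi_o(l)=(0,\nabla l(o)).$$
These vectors are linear in $l$ and lie in $[-1,1]^{n+1}$. Writing $\psi_y=(\psi_y',\psi_y'')$, we recover values and gradients along the tree by
$$l(y)=l(x)+\langle\nabla l(x),y-x\rangle+r^2\psi_y'(l),\qquad\nabla l(y)=\nabla l(x)+r\psi_y''(l). \tag{2}$$

*The counters.* Once the counter of a level-$k$ node $y$ is open, Learner $i$ publishes $\sum_{s\in\mathcal I}\psi_y(l_s^i)$ once for each dyadic interval $\mathcal I\subseteq[4T]$, as soon as the interval is complete. This includes intervals completed before the counter was opened. Every coordinate receives independent $\mathrm{Lap}(b_k)$ noise, where
$$b_k=2(n+1)(p+3)\,p(p+1)(K+2)\,n_k/\epsilon. \tag{3}$$
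Published values are forwarded through the graph and reach everyone within $m$ steps.

Adding at most $p+3$ published values per learner and dividing by $ms$ gives an estimate of $\psi_y(F_s)$. Substituting these estimates in (2) defines $\widehat F_s(y)$ and $\widehat{\nabla F_s}(y)$.

> **Algorithm 1** (epoch $p$, Learner $i$)
>
> 1. At time $T$, open the counters of levels $0,\dots,K$. Set $\Theta_z=\Theta$ for all $z\in\mathcal Z$.
> 2. Repeat $J$ times, in parallel for all $z\in\mathcal Z$:
>    - Make the centroid $q$ of $\Theta_z$ a candidate, open its counter, and wait $m$ steps.
>    - Compute $\hat g=\widehat{\nabla F_T}(q)+6h(q-z)$.
>    - Replace $\Theta_z$ by $\{\theta\in\Theta_z:\langle\hat g,\theta-q\rangle\le0\}$.
> 3. For $2T<t\le4T$, let $\theta_t^i$ be a candidate minimizing $\widehat F_{t-m}$.

### B. Algorithm complexity discussion

Step 2 takes $mJ\le T$ time steps, and all learners obtain the same candidates. An epoch has $\mathcal O(\sqrt T\ln T)$ nodes, so each learner sends that many real numbers per step on average. The constants are exponential in $n$. The algorithm serves to identify the optimal rate, and we make no claim about its practical efficiency.

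## IV. Regret Analysis

### A. The achievable rate

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E[R_t^i]\le\mathcal O(\rho_t\ln^9t)$$
*for all $i\in[m]$ and $t\ge\max\{2,\epsilon^{-2}\}$.*

*Proof.* See Appendix B. ∎

Although $F_t$ need not be convex, its negative curvature is at most about $h$. Its global minimizers are therefore close to proximal points of $F_T$. This is why a single list of candidates serves a whole epoch.

### B. The matching lower bound

**Theorem 2.** *There are constants $c,T_1>0$ with the following property. Let $T\ge\max\{T_1,\epsilon^{-2}\}$, and consider any algorithm in which at least two learners are $\epsilon$-LDP. For every $i\in[m]$ there is an instance with*
$$\frac1T\sum_{t=T+1}^{2T}\mathbb E[R_t^i]\ge c\,\rho_T .$$

*Proof.* See Appendix C. ∎

The construction works as follows. Two learners each hide a set in a pattern of small dents on a convex bowl. A dent has width $\delta$ and depth of order $\delta^2$. The bowl occurs in only about $\sqrt T$ samples, so the transcript reveals $\mathcal O(\epsilon\sqrt T)$ nats about the patterns.

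One learner's losses also contain a quadratic with a random sign. This term has mean zero, but its empirical sum turns the bowl into a valley along a sphere. To have small regret, a learner must find a dent on that sphere that belongs to both sets.

A sphere holds only about $\delta^{1-n}$ dents. However, its radius follows a random walk, which visits about $1/\delta$ different spheres between times $T$ and $2T$. One budget must pay for all $\delta^{-n}$ dents, and this is impossible when $\delta^{-n}\gg\epsilon\sqrt T$.

**Remark 2.** The random-sign quadratic is the only nonconvex part of the hard losses, and Assumption 1 permits it. Theorem 2 makes no claim about the smaller classes in which every sample loss is convex or $F$ has a fixed positive modulus of strong convexity.

**Remark 3.** Privacy enters the proof only through the relative-entropy bound in Lemma 3. Under zero-concentrated differential privacy with a fixed parameter, group privacy [19] gives that bound with $I_0=\mathcal O(T)$. For $n\ge3$, the same proof with $\delta\asymp T^{-1/n}$ yields $\Omega(T^{-1/2-2/n})$. This relaxation of privacy therefore does not remove the curse of dimensionality.

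## V. Extension: One Instance for All Horizons

The instance in Theorem 2 depends on $T$. This leaves room for a faster rate with instance-dependent constants, which the next theorem rules out.

**Theorem 3.** *Fix $\epsilon$, an algorithm in which at least two learners are $\epsilon$-LDP, a learner $i$, and a positive sequence $a_t\to0$. There is a single instance on which*
$$\limsup_{t\to\infty}\frac{\mathbb E[R_t^i]}{a_t\,t^{-1/2-1/n}}=\infty .$$

*Proof.* See Appendix D. ∎

Theorems 1 and 3, with the privacy guarantee in Theorem 4 below, give the following.

**Corollary 1.** *In dimension $n\ge2$, an $\epsilon$-LDP algorithm with regret $\mathcal O(t^{-\beta})$ on every instance exists if $\beta<\frac12+\frac1n$. None exists if $\beta>\frac12+\frac1n$. The largest exponent attainable in all dimensions is $\frac12$.*

## VI. Local Differential-Privacy Analysis

**Theorem 4.** *Under Algorithm 1, every learner is $\epsilon$-LDP over the infinite horizon.*

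*Proof.* Replace one sample of Learner $i$. The publication schedule is fixed. Each candidate is a point of $\Theta$ determined by earlier messages, whatever those messages are (missing values are read as zero).

Given the earlier transcript, the law of a published vector changes only if its interval contains the replaced sample. In that case its mean moves by at most $2(n+1)$ in $\ell^1$. Its density therefore changes by a factor of at most $\exp(2(n+1)/b_k)$.

A sample lies in at most $p+3$ dyadic intervals of epoch $p$. By (3), the total log-likelihood ratio is at most
$$\sum_{p}\sum_{k=0}^{K+1}n_k(p+3)\frac{2(n+1)}{b_k}\le\sum_{p\ge1}\frac{\epsilon}{p(p+1)}=\epsilon .\qquad∎$$

To isolate the cost of local privacy, we compare with a curator who sees all streams. The next bound applies the periodic recomputation of [6] to i.i.d. data. We have not tried to optimize it.

**Theorem 5.** *Under Assumption 1, a curator can publish an infinite sequence of parameters that is $\epsilon$-differentially private under the replacement of one sample of each learner. Its expected instantaneous regret is $\mathcal O(\epsilon^{-1/3}t^{-2/3}\ln^3t)$ for $t\ge\max\{2,\epsilon^{-2}\}$.*

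*Proof.* See Appendix E. ∎

**Remark 4.** For $n\ge7$ we have $\frac12+\frac1n<\frac23$, so the local model is polynomially worse than the centralized one. In these dimensions Theorem 2 also needs both of its private learners. If only one learner wants privacy, the others can send it their data and let it act as curator. The communication delay adds $\mathcal O(1/t)$ to the regret.

## VII. Conclusion

Under the assumptions of [1] for general convex objectives, the optimal exponent of instantaneous regret is $\frac12+\frac1n$. The exponent stated in [1] can thus be more than tripled. However, no locally private algorithm improves on the sampling rate $t^{-1/2}$ by more than a factor of order $t^{-1/n}$. The logarithmic factors and the sharp dependence on the number of learners are not settled here.

## Appendix

### A. Technical Lemmas

Lemmas 1 and 2 concern one epoch of Algorithm 1. Since $n\ge2$ and $\epsilon\le1$, (1) gives, for large $T_0$,
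$$h\le1,\qquad h\delta^2\ge\frac{\ln^9T}{2T}. \tag{4}$$

**Lemma 1.** *Let $G_s=F_s-F$. With probability at least $1-T^{-2}$, for all $T\le s\le4T$ and $x,y\in\Theta$,*
$$\|\nabla G_s(x)\|\le h,\qquad|\mathcal B_{G_s}(y,x)|\le h(\|y-x\|^2+\delta^2).$$

*Proof.* For fixed $x\ne y$, the coordinates of $\nabla l(x)$ and the ratio $\mathcal B_l(y,x)/\|y-x\|^2$ lie in $[-1,1]$. Apply Hoeffding's inequality, with a union bound over $s$ and over pairs from a $T^{-2}$-net of $\Theta$. There are $T^{\mathcal O(1)}$ events. With the stated probability, we obtain $\|\nabla G_s(x)\|\le h/2$ and $|\mathcal B_{G_s}(y,x)|\le h\|y-x\|^2$ on the net.

All these quantities are $\mathcal O(1)$-Lipschitz in $(x,y)$. Passing to arbitrary points costs $\mathcal O(T^{-2})$, which is at most $h\delta^2/2$ by (4). ∎

**Lemma 2.** *With probability at least $1-T^{-2}$, for all $T\le s\le4T$ and all candidates $q$,*
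$$\|\widehat{\nabla F_s}(q)-\nabla F_s(q)\|\le h\delta,\qquad|\widehat F_s(q)-F_s(q)|\le h\delta^2 .$$

*Proof.* The epoch uses at most $T^2$ Laplace variables, which can be drawn in advance. With probability at least $1-T^{-2}$, each has absolute value at most $4\ln T$ times its scale. By (3), $b_k=\mathcal O(2^{kn}\ln^5T/\epsilon)$. Hence every level-$k$ estimate of $\psi_y(F_s)$ has error at most $\eta2^{kn}$, where $\eta=\mathcal O(\ln^7T/(\epsilon T))$.

By (2), the gradient error at level $k$ is
$$\mathcal O\Big(\eta\sum_{j\le k}2^{j(n-1)}\Big)=\mathcal O(\eta2^{k(n-1)}).$$
The value error therefore grows by $\mathcal O(\eta2^{k(n-2)})$ at level $k$. At level $K+1$, the two errors are $\mathcal O(\eta\delta^{1-n})$ and $\mathcal O(\eta\delta^{2-n}\ln T)$. The claim follows because $\eta\delta^{-n}=\mathcal O(\ln^7T/\sqrt T)$. ∎

The last lemma is a direct-sum bound for finding common elements, adapted from [12]. Partition $SN$ indices into blocks $V_1,\dots,V_S$ of size $N\ge64$. Independently for each index $j$, draw a type $A_j$ and bits $(X_j,Y_j)$ as follows.

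- With probability $1/N$: $A_j=0$ and $X_j=Y_j=1$. We call such an index *common*.
- With probability $(1-1/N)/2$: $A_j=1$, $X_j$ is uniform, and $Y_j=0$.
- With probability $(1-1/N)/2$: $A_j=2$, $X_j=0$, and $Y_j$ is uniform.

Learner 1 has input $X$, Learner 2 has input $Y$, and the others have no input. Let $P_{x,y}$ be the law of the transcript $\Pi$ of a protocol on inputs $(x,y)$.

**Lemma 3.** *Suppose $\mathrm{KL}(P_{x,y}\|P_{0,0})\le I_0$ for all $x,y$. Then there are $e_1,\dots,e_S\ge0$ with $\sum_ke_k^2\le64I_0/N$ and the following property. For every $k$, and every guess $\hat\jmath$ that one learner computes from its input, its coins and $\Pi$,*
$$\mathbb P[V_k\text{ has a common index, and }\hat\jmath\text{ is not a common index of }V_k]\ge\tfrac12-e_k .$$

*Proof.* We use the standard product structure of protocols. Write the density of $\Pi$ as a product over successive messages and group the factors by sender. This gives
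$$P_{x,y}(d\pi)=\alpha_x(\pi)\beta_y(\pi)\,\nu(d\pi),$$
where $\nu$ does not depend on $(x,y)$. Likewise, given the inputs and $\Pi$, the law of a learner's guess depends only on $\Pi$ and that learner's own input.

1) *Information per index.* Given all types $A$, the bits are independent. Hence
$$\sum_jI(X_j,Y_j;\Pi\mid A)\le I(X,Y;\Pi\mid A)\le I_0 .$$
Fix $j$ and the other types $A_{-j}$. Let $p_{ab}$ be the density of $\Pi$ when $(X_j,Y_j)=(a,b)$ and the other bits are drawn given $A_{-j}$. Then $p_{ab}=\bar\alpha_a\bar\beta_b$, where the bars denote averages over those other bits. Put
$$d_1=\mathrm{TV}(p_{00},p_{10}),\qquad d_2=\mathrm{TV}(p_{00},p_{01}),\qquad\sigma_j=\mathbb E_{A_{-j}}[d_1+d_2].$$

By Pinsker's inequality, a uniform bit that selects between two laws at distance $d$ has mutual information at least $d^2/2$ with the outcome. Types 1 and 2 each have probability at least $1/4$. So the $j$-th information term is at least $\mathbb E[d_1^2+d_2^2]/8\ge\sigma_j^2/16$, and
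$$\sum_j\sigma_j^2\le16I_0. \tag{5}$$

2) *A common index is hard to recognize.* Pointwise,
$$(\bar\alpha_0\bar\beta_0-\bar\alpha_1\bar\beta_1)_+\le(\bar\alpha_0-\bar\alpha_1)_+\bar\beta_0+\bar\alpha_0(\bar\beta_0-\bar\beta_1)_+ .$$
Integrating gives $\mathrm{TV}(p_{00},p_{11})\le d_1+d_2$. Thus $p_{11}$ is within $2(d_1+d_2)$ of both $p_{10}$ and $p_{01}$.

Suppose the guessing learner is not Learner 2; the remaining case is symmetric. Let $\Gamma_x(\pi)$ be its probability of guessing $j$. Given $A_{-j}$ and $(X_j,Y_j)=(1,b)$, the probability of that guess is
$$\int\mathbb E[\alpha_X\Gamma_X\mid X_j=1,A_{-j}]\,\bar\beta_b\,d\nu=\int\gamma\,p_{1b}\,d\nu,$$
where $\gamma$ takes values in $[0,1]$ and does not depend on $b$. Average over $A_{-j}$, which is independent of $(X_j,Y_j)$. Since $\mathbb P[X_j=1,Y_j=0]\ge1/8$, we get
$$\mathbb P[\hat\jmath=j\mid j\text{ common}]\le\mathbb P[\hat\jmath=j\mid X_j=1,Y_j=0]+2\sigma_j\le8\,\mathbb P[\hat\jmath=j]+2\sigma_j .$$

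3) *Summing over a block.* Set $e_k=\frac2N\sum_{j\in V_k}\sigma_j$. Each index is common with probability $1/N$. So $\hat\jmath$ is a common index of $V_k$ with probability at most $8/N+e_k$.

A common index exists in $V_k$ with probability at least $1-1/e$, and $1-1/e-8/64>1/2$. Finally, Cauchy–Schwarz and (5) give $\sum_ke_k^2\le\frac4N\sum_j\sigma_j^2\le64I_0/N$. ∎

### B. Proof of Theorem 1

Work on the events of Lemmas 1 and 2. We show that the cuts solve a family of proximal problems, that their solutions include a near-minimizer of every $F_s$, and that the algorithm selects one.

1) *The proximal problems.* For $z\in\mathcal Z$, let $\Phi_z(\theta)=F_T(\theta)+3h\|\theta-z\|^2$. Convexity of $F$ and Lemma 1 give
$$\mathcal B_{\Phi_z}(y,q)\ge2h\|y-q\|^2-h\delta^2 .$$
By Lemma 2, the vector $\hat g$ computed at a candidate $q$ is within $h\delta$ of $\nabla\Phi_z(q)$. Therefore
$$\Phi_z(y)\ge\Phi_z(q)+\langle\hat g,y-q\rangle-2h\delta^2\qquad\text{for all }y\in\Theta. \tag{6}$$

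Grünbaum's theorem [16] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Let $\theta^\circ$ minimize $\Phi_z$ over $\Theta$, and let $\Theta^\circ=\theta^\circ+T^{-1}(\Theta-\theta^\circ)$. This subset of $\Theta$ has relative volume $T^{-n}>(1-1/e)^J$.

Hence either some $\hat g$ is zero, or some cut removes a point of $\Theta^\circ$. In both cases there are a candidate $q_z$ and a point $y\in\Theta^\circ$ with $\langle\hat g,y-q_z\rangle\ge0$. The function $\Phi_z$ is $13$-Lipschitz on $\Theta$, so (6) and (4) yield
$$\Phi_z(q_z)\le\min_\Theta\Phi_z+\frac{13}T+2h\delta^2\le\min_\Theta\Phi_z+3h\delta^2. \tag{7}$$

2) *One list serves the epoch.* Fix $s\in[T,4T]$ and a global minimizer $\theta^*$ of $F_s$ over $\Theta$. Put $\Delta=F_s-F_T=G_s-G_T$. By Lemma 1, the point
$$z^*=\theta^*-\frac{\nabla\Delta(\theta^*)}{6h}$$
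is within $1/3$ of $\Theta$. Choose $z\in\mathcal Z$ within $\delta$ of $z^*$.

Let $\Psi=\Phi_z-F_s=3h\|\cdot-z\|^2-\Delta$, so that $\nabla\Psi(\theta^*)=6h(z^*-z)$. With $d=\|q_z-\theta^*\|$, Lemma 1 gives
$$\Psi(q_z)-\Psi(\theta^*)\ge-6h\delta d+3hd^2-2h(d^2+\delta^2)\ge-11h\delta^2 .$$
Together with (7), this shows $F_s(q_z)-F_s(\theta^*)\le14h\delta^2$.

3) *Selection.* Take $s=t-m$. By Lemma 2, the selected candidate has excess $F_s$-value at most $16h\delta^2$. Since $|F_t-F_s|\le2m/t$, (4) gives $R_t^i\le17h\delta^2$.

The two events fail with total probability at most $2T^{-2}$, and $R_t^i\le1$ always. The theorem follows from $\delta<2(2\epsilon\sqrt T)^{-1/n}$ and $2T<t\le4T$. The condition $t\ge\epsilon^{-2}$ ensures $2\epsilon\sqrt T\ge1$, and times $t\le4T_0$ are absorbed in the constant. ∎

### C. Proof of Theorem 2

We prove a more general statement that also yields Theorem 3. Let Learners 1 and 2 be $\epsilon$-LDP. Consider losses of the form
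$$l_s^1(\theta)=g_s^1(\theta)-2\zeta_s\|\theta\|^2,\qquad l_s^2=g_s^2,\qquad l_s^3=\dots=l_s^m=0. \tag{8}$$
Here the $\zeta_s$ are uniform signs, $g_s^1\sim Q_1$ and $g_s^2\sim Q_2$, all independent.

The laws $Q_1,Q_2$ are supported on *admissible* functions. These are the nonnegative convex functions whose gradients on $\Theta$ are bounded by $L_0$ and are $L_0$-Lipschitz, for a large constant $L_0$ depending only on $\Theta$. The expected losses are convex, so (8) is an instance after the fixed rescaling of Remark 1.

For $0<w\le1/5$, call $(Q_1,Q_2)$ a *$w$-background* if both laws are finitely supported, give mass at least $1/2$ to the zero function, and have all their atoms vanish on $\{\|\theta\|^2\le5w\}$.

**Proposition 1.** *There are $c(w),T_1(w)>0$ with the following property. Fix the algorithm, a learner $i$, a $w$-background, and $T\ge\max\{T_1(w),\epsilon^{-2}\}$. In each of $Q_1,Q_2$, one can move mass $T^{-1/2}$ from the zero function to an admissible function vanishing on $\{\|\theta\|^2\le w\}$, so that*
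$$\frac1T\sum_{t=T+1}^{2T}\mathbb E[R_t^i]\ge c(w)\rho_T .$$

Theorem 2 is the case $w=1/5$ with both laws concentrated at zero.

*Proof.* We construct the losses, relate regret to set intersection, estimate the time spent on each sphere, and apply Lemma 3. Constants in this proof may depend on $w$.

1) *The losses.* Let $\delta=c_3(\epsilon\sqrt T)^{-1/n}$, where the constant $c_3\le w/10$ is chosen in Step 4. Then $\delta\le c_3$ and $\delta\sqrt T\ge c_3T^{1/4}$. Put
$$S=\lfloor w/(5\delta)\rfloor\asymp\delta^{-1},\qquad v_k=3w+5k\delta\in[3w,4w]\quad(k\in[S]).$$
On each sphere $\|\theta\|^2=v_k$, choose $N=\lceil c_0\delta^{1-n}\rceil$ points $z_j$, $j\in V_k$, at mutual distances greater than $2\delta$. This is possible for a small $c_0=c_0(n,w)$, and $N\ge64$ if $c_3$ is small.

Let $U_j$ be the closed $\delta$-ball around $z_j$. For $j\in V_k$ and $\theta\in U_j$,
$$\big|\|\theta\|^2-v_k\big|\le2.1\delta. \tag{9}$$
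So all the balls are disjoint and lie in $\{2w\le\|\theta\|^2\le5w\}\subset\Theta$. For a bit string $x$, define
$$b=\frac{w\delta^2}2,\qquad\phi_j(\theta)=b\Big(1-\frac{\|\theta-z_j\|^2}{\delta^2}\Big)_+^2,\qquad g_x(\theta)=(\|\theta\|^2-w)_+^2-\sum_jx_j\phi_j(\theta).$$

Inside $U_j$, the Hessian of $\phi_j$ has eigenvalues in $[-2w,4w]$. The first term of $g_x$ is convex, and its Hessian on $U_j$ is
$$4(\|\theta\|^2-w)I_n+8\theta\theta^{\mathsf T}\succeq4wI_n .$$
Thus $g_x$ is continuously differentiable and piecewise smooth with positive semidefinite Hessian, so it is convex. It vanishes on $\{\|\theta\|^2\le w\}$ and is therefore nonnegative. Its first two derivatives on $\Theta$ are bounded independently of $w$ and $\delta$, so it is admissible.

Draw $(X,Y)$ as in Lemma 3. Move mass $T^{-1/2}$ to $g_X$ in $Q_1$ and to $g_Y$ in $Q_2$. Call a sample *marked* if it comes from the moved mass. Let $\omega$ record the signs, the marked positions and the unmarked functions up to time $2T$. It takes finitely many values and is independent of $(X,Y)$.

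Let $M_t^1,M_t^2$ count the two learners' marked samples up to time $t$. Put $M_t=M_t^1+M_t^2$ and $W_t=\sum_{s\le t}\zeta_s$. Let $\mathcal E$ be the event that both counts are within $10\%$ of $t/\sqrt T$ for all $t\in(T,2T]$. Chernoff's bound gives $\mathbb P[\mathcal E]\ge1/2$ for large $T$. On $\mathcal E$,
$$1.8\sqrt T\le M_t\le4.4\sqrt T,\qquad M_t^1,M_t^2\le0.55M_t. \tag{10}$$

2) *Small regret requires a common index.* On $\mathcal E$, put $u_t=w+W_t/M_t$. Call sphere $k$ *active* at time $t\in(T,2T]$ if $\mathcal E$ holds and $|u_t-v_k|\le w\delta/10$. At most one sphere is active at a time, and activity depends only on $\omega$.

Suppose $k$ is active, so that $W_t>0$. Completing the square in $\|\theta\|^2$ gives a number $\lambda_t$, independent of $\theta$, such that
$$mtF_t(\theta)-\lambda_t\ \ge\ M_t\big(\max\{\|\theta\|^2,w\}-u_t\big)^2-\sum_j(M_t^1X_j+M_t^2Y_j)\phi_j(\theta). \tag{11}$$
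Here we used $W_t>0$ in the region $\|\theta\|^2<w$, and the nonnegativity of the background. Equality holds when $w\le\|\theta\|^2\le5w$.

If $j\in V_k$ is common, the left side of (11) at $z_j$ is at most
$$M_t(w\delta/10)^2-M_tb\le-0.99M_tb .$$
Now let $\theta$ lie in no ball belonging to a common index of $V_k$. There are three cases.

- If $\theta$ lies in no ball, the right side of (11) is nonnegative.
- If $\theta$ lies in a ball of another sphere, (9) gives $|\|\theta\|^2-u_t|\ge2\delta$. The right side is at least $M_t(4\delta^2-b)\ge0$.
- If $\theta$ lies in a ball of sphere $k$ whose index is not common, the right side is at least $-0.55M_tb$ by (10).

Consequently, if $V_k$ has a common index and $\theta_t^i$ lies in no ball of such an index, then
$$R_t^i\ge\frac{0.44M_tb}{mt}\ge\frac{c_4\delta^2}{\sqrt T} \tag{12}$$
for a constant $c_4>0$.

3) *The active time is spread over many spheres.* Let $\tau_k$ be the number of times at which sphere $k$ is active. Condition on marked positions satisfying $\mathcal E$; the walk $W$ is independent of them. Sphere $k$ is then active at $t$ exactly when $W_t$ lies in a fixed subinterval of $[0,4\sqrt T]$ of length $M_tw\delta/5\asymp\delta\sqrt T$. This length tends to infinity with $T$.

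By Stirling's formula, $\mathbb P[W_t=a]\asymp T^{-1/2}$ for $T<t\le2T$ and all $|a|\le4\sqrt T$ of the right parity. Also $\sup_a\mathbb P[W_t-W_s=a]\le(t-s)^{-1/2}$ for $s<t$. So sphere $k$ is active at $t$ with conditional probability $\asymp\delta$. It is active at both $s$ and $t$ with conditional probability $\mathcal O(\delta^2\sqrt{T/(t-s)})$.

Summing over times gives $\mathbb E\tau_k=\Omega(\delta T)$ and $\mathbb E\tau_k^2=\mathcal O(\delta T+\delta^2T^2)=\mathcal O(\delta^2T^2)$. Since $S\asymp\delta^{-1}$,
$$\mathbb E\sum_k\tau_k\ge c_1T,\qquad\mathbb E\sum_k\tau_k^2\le c_2\delta T^2. \tag{13}$$
The constants $c_1,c_2>0$ do not depend on $c_3$; only the threshold on $T$ does.

4) *One budget cannot serve all spheres.* Fix $\omega\in\mathcal E$. Up to time $2T$, the algorithm is then a protocol with inputs $X$ and $Y$. Replacing $(x,y)$ by $(0,0)$ changes only the $M_{2T}$ marked samples, all of which belong to private learners. Applying Definition 1 one sample at a time gives
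$$P_{x,y}\le e^{\epsilon M_{2T}}P_{0,0}.$$
So Lemma 3 applies with $I_0=5\epsilon\sqrt T$ and provides numbers $e_k(\omega)$. Set $e_k(\omega)=0$ outside $\mathcal E$.

At time $t$, take as the guess the index of the ball containing $\theta_t^i$, or a null symbol if there is none. Combining Lemma 3, (12), Cauchy–Schwarz and (13),
$$\sum_{t=T+1}^{2T}\mathbb E[R_t^i]\ge\frac{c_4\delta^2}{\sqrt T}\,\mathbb E\sum_k\tau_k\Big(\frac12-e_k\Big)\ge c_4\delta^2\sqrt T\left(\frac{c_1}2-\sqrt{\frac{320\,c_2\,\delta\,\epsilon\sqrt T}{N}}\right).$$
We have $\delta\epsilon\sqrt T/N\le\delta^n\epsilon\sqrt T/c_0=c_3^n/c_0$. Choose $c_3$ so small that the last bracket is at least $c_1/4$.

The average regret is then $\Omega(\delta^2/\sqrt T)=\Omega(\rho_T)$. This bound is an expectation over $(X,Y)$, so some fixed pair $(x,y)$ attains it. ∎

### D. Proof of Theorem 3

Start with $Q_1,Q_2$ concentrated at zero. At stage $r=1,2,\dots$, apply Proposition 1 to the current laws with $w_r=5^{-r}$ and a horizon $H_r$. Set $H_0=1$ and choose $H_r$ so large that
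$$H_r\ge\max\{T_1(w_r),\ \epsilon^{-2},\ 16,\ H_{r-1}^6,\ r/c(w_r)\},\qquad\sup_{t>H_r}a_t\le\frac{c(w_r)}r .$$
All earlier atoms vanish on $\{\|\theta\|^2\le5w_r\}$, and the total mass moved is less than $1/2$. So the current laws form a $w_r$-background at every stage. The limiting laws are supported on admissible functions and define one instance.

After stage $r$, mass at most $2H_r^{-3}$ is moved in each law. The stage-$r$ streams and the limiting streams can therefore be coupled to agree up to time $2H_r$, except with probability $8H_r^{-2}$. Regret is bounded, so on the limiting instance some $t_r\in(H_r,2H_r]$ satisfies
$$\mathbb E[R_{t_r}^i]\ge c(w_r)\rho_{H_r}-\mathcal O(H_r^{-2}).$$
Since $\rho_{H_r}\ge1/H_r$, the first term is at least $rH_r^{-2}$ and dominates the second. For large $r$ we obtain
$$\mathbb E[R_{t_r}^i]\ge\tfrac12c(w_r)\rho_{t_r}\ge\tfrac r2\,a_{t_r}\rho_{t_r}.\qquad∎$$

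### E. Proof of Theorem 5

For $T=2^p$ with $p\ge1$, split $[T,2T)$ into at most $k=\lceil(\epsilon\sqrt T)^{2/3}\rceil$ intervals of length at most $\lceil T/k\rceil$. At the first time $s$ of each interval, apply the exponential mechanism [20] to $F_s$ on a $T^{-1}$-net of $\Theta$, with budget $\epsilon'=\epsilon/(kp(p+1))$. Publish the result throughout the interval. The budgets sum to at most $\epsilon$.

For a score of sensitivity $\Delta$ on $Q$ points, the exponential mechanism is $\epsilon'$-private and has expected excess score $\mathcal O(\Delta(1+\ln Q)/\epsilon')$. Here $\Delta\le2/T$ and $\ln Q=\mathcal O(\ln T)$. The expected regret at time $s$ is thus $\mathcal O(k\ln^3T/(\epsilon T))$.

For a later time $t$ in the same interval, let $\bar F$ be the average loss received in $(s,t]$. Then
$$F_t-F_s=\frac{t-s}t\big[(\bar F-F)-(F_s-F)\big].$$
Hoeffding's inequality on the net, with the Lipschitz bound, gives
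$$\mathbb E\sup_\Theta|F_t-F_s|=\mathcal O\Big(\frac{\sqrt{(t-s)\ln T}}T\Big)=\mathcal O\Big(\sqrt{\frac{\ln T}{kT}}\Big).$$
The regret at $t$ exceeds the regret at $s$ by at most twice this supremum. For $t\ge\epsilon^{-2}$, both contributions are $\mathcal O(\epsilon^{-1/3}T^{-2/3}\ln^3T)$. ∎
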